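# Dimension-free moment bounds for robust chance constrained problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study chance constraints that are polynomial in the uncertainty and must hold for every distribution with prescribed moments up to order $k$. Suppose that these moments belong to some 1-strongly log-concave distribution, with any convex support. We show that they determine the law of a polynomial $p$ of degree $d\le k/4$ up to $O(\|\nabla p\|_2\sqrt{d\log k/k})$ in Wasserstein distance, in every dimension. Suppose also that the density is positive everywhere and that the Hessian of its logarithm is bounded by $\kappa$. Then $k=\kappa\log(2\kappa)(2d/\epsilon)^{O(\log 2d)}$ determines, to within $\epsilon$, the probability of any system of polynomial inequalities whose degrees sum to $d$. For a single inequality, the lowest semidefinite relaxation is equally accurate. It follows that one fixed set of scenarios suffices to solve the robust problem approximately. The main tool is a sharp inequality for polynomial approximation under strongly log-concave measures.

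## 1 Introduction

This paper concerns the amount of moment information needed to control a non-convex chance constraint. The model is:

$$\begin{aligned}\min_{x\in X,\gamma}\quad&\gamma\\ \text{s.t.}\quad&P(f(x,\omega)>\gamma)\le\delta&&\forall P\in\mathcal P_k,\\ &P(\max_i g_i(x,\omega)>0)\le\delta&&\forall P\in\mathcal P_k.\end{aligned}\tag{P}$$

Here $\omega\in\mathbb R^\ell$ is uncertain, and $\mathcal P_k$ consists of all probability measures with prescribed moments of total degree at most $k$. The functions $f$ and $g_i$ are polynomials in $\omega$. The set $X$, and the dependence on $x$, are arbitrary.

Parpas, Rustem and Pistikopoulos [1] proposed a global optimization algorithm for problems of this form. It alternates between a discretized problem and a search for new realizations of $\omega$. They set aside the semidefinite programming (SDP) bounds of [2, 3], because these are large, tight only in the limit, and do not supply realizations. This raises three questions. How many moments are needed before (P) stops being conservative? Which relaxation is accurate enough? Must the discretization change with $x$?

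For $\ell=1$ the Chebyshev–Markov–Stieltjes inequalities describe what moments say about probabilities [4]. In higher dimensions there are convergence rates for SDP bounds, but those of [5] deteriorate with $\ell$. Bounds independent of $\ell$ are known for Gaussian moments. They begin with Kane [6] and Slot, Tiegel and Wiedmer [7], and the nearly optimal order $\tilde O(d^2/\epsilon^2)$ was obtained in [8]. For general strongly log-concave distributions, the results known to us concern events that depend on a few linear forms [9, 10].

We obtain dimension-free bounds for arbitrary polynomials and arbitrary strongly log-concave moment data. Neither independence nor symmetry is used. Section 2 states the results, Section 3 applies them to (P), and Section 4 gives an example from process design. The main proofs are in the appendix.

## 2 Dimension-Free Moment Bounds

A probability measure with density $e^{-V}$ is *$\tau$-strongly log-concave* if $V(\omega)-\tau|\omega|^2/2$ is convex. The value $V=+\infty$ is allowed.

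**A 2.1.** *The set $\mathcal P_k$ contains a measure $P_0\le B\nu$, where $B\ge1$ and $\nu$ is a 1-strongly log-concave probability measure.*

The basic case is $P_0=\nu$ and $B=1$. The constant $B$ also admits multimodal laws, and conditioning on any event of probability at least $1/B$. Nothing is assumed about the other members of $\mathcal P_k$. For the second theorem we need one more assumption.

**A 2.2.** *The potential $V$ of $\nu$ belongs to $C^2(\mathbb R^\ell)$, and $\nabla^2V\preceq\kappa I$.*

It is enough that these assumptions hold after an affine change of variables. We write $\Pi_m$ for the polynomials of degree at most $m$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The norm $\|\cdot\|$ is that of $L^2(\nu)$. The letters $C,C_0,C_1$ denote absolute constants, and $d\ge1$.

### 2.1 Robust probabilities and their SDP approximations

For $p\in\Pi_d$, the lowest relaxation of $\sup_{P\in\mathcal P_k}P(p\ge\gamma)$ is:

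$$\begin{aligned}U_k(p,\gamma)=\sup\quad&L_1(1)\\ \text{s.t.}\quad&L_0(q)+L_1(q)=\textstyle\int q\,dP_0,\\ &L_0(q^2)\ge0,\quad L_1(q^2)\ge0,\quad L_1((p-\gamma)q^2)\ge0.\end{aligned}\tag{2.1}$$

The variables $L_0,L_1$ are linear functionals on $\Pi_k$. Each constraint is imposed for all $q$ for which its argument lies in $\Pi_k$. Splitting a measure according to the event $\{p\ge\gamma\}$ shows that $U_k$ is an upper bound.

**Theorem 2.1.** *Assume A 2.1. Let $p\in\Pi_d$ and $k\ge4d$, and put*

$$\Delta=C\,\|\nabla p\|\sqrt{\frac{Bd\log k}{k}}.$$

*Then every $P\in\mathcal P_k$ satisfies*

$$\int_{\mathbb R}|P(p>\gamma)-P_0(p>\gamma)|\,d\gamma\le\Delta.\tag{2.2}$$

*Moreover, $U_k(p,\gamma+\eta)\le P_0(p>\gamma)+\Delta/\eta$ for all $\gamma\in\mathbb R$ and $\eta>0$.*

The left side of (2.2) is the Wasserstein distance between the two laws of $p$. The dependence on $k$ is optimal up to $\sqrt{\log k}$. Indeed, take the standard normal law on $\mathbb R$ and $p(\omega)=\omega$. The Gauss–Hermite rule with $n=\lfloor k/2\rfloor+1$ nodes belongs to $\mathcal P_k$. By Sturm's comparison theorem its nodes are at least $\pi/\sqrt{n+1/2}$ apart, so the distance is at least a constant times $k^{-1/2}$.

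Under A 2.2 the margin $\eta$ can be removed, and joint constraints can be treated.

**Theorem 2.2.** *Assume A 2.1 and A 2.2. Let $0<\epsilon<1$ and*

$$k\ge\kappa\log(2\kappa)\,(2d/\epsilon)^{C\log(2d)}.\tag{2.3}$$

*Let $E=\{p_1\le0,\dots,p_r\le0\}$, where the $p_i$ are polynomials whose degrees sum to at most $d$. Then*

$$|P(E)-P_0(E)|\le B\epsilon\qquad\forall P\in\mathcal P_k.$$

*Moreover, $U_k(p,\gamma)\le P_0(p\ge\gamma)+B\epsilon$ for all $p\in\Pi_d$ and $\gamma\in\mathbb R$.*

Condition (2.3) involves neither the dimension nor the coefficients of the polynomials. For Gaussian moments it is weaker than the bound of [8]. We do not know whether it can be made polynomial in $d/\epsilon$, or whether some dimension-free order suffices for all log-concave laws.

### 2.2 Polynomial approximation

The proofs start from an idea in the classical moment problem [11]. Let $z$ be non-real, and suppose that $(p-z)q$ is close to $1$ in mean square for a polynomial $q$ of moderate degree. Then the moments nearly determine the expectation of $1/(p-z)$. These expectations in turn determine the law of $p$.

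For a Gaussian measure, Hermite expansions are available to construct $q$. The next theorem shows that their approximation rates hold, with the same constants, for every strongly log-concave measure.

**Theorem 2.3.** *Let $\nu$ be 1-strongly log-concave. Let $F$ be smooth, with all derivatives of at most polynomial growth. For all integers $1\le j\le m$,*

$$\min_{q\in\Pi_{m-1}}\|F-q\|^2\le\frac{(m-j)!}{m!}\,\|\nabla^jF\|^2.\tag{2.4}$$

Equality holds for the standard Gaussian measure and a Hermite polynomial of degree $m$. The case $j=m=1$ is the Poincaré inequality of Brascamp and Lieb [12]. After mollification, the case $j=1$ shows that every 1-Lipschitz function is within $m^{-1/2}$ of $\Pi_{m-1}$. Bizeul and Klartag [13] study this rate and its consequences. We know of no earlier proof of it for general strongly log-concave measures.

Applying Bochner's formula to the solution of a Poisson equation is a familiar device for log-concave measures [14]. From memory, and without having been able to check, its iteration on tensor fields appears in 2026 preprints on the Kannan–Lovász–Simonovits conjecture, by Song and Zhang and by Balasubramanian and Kasiviswanathan. We recall the latter as using a Bochner inequality for curl-free symmetric tensors. Lemma A.1 is a penalized inequality of this kind. It is proved in full, and no priority is claimed for the idea.

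### 2.3 Diffusions and local concentration

To apply Theorem 2.3 we need a very smooth substitute for $1/(p-z)$. Let $\xi$ have law $\nu$, let $W$ be an independent Brownian motion, and observe

$$Y_\tau=\xi+W_\tau/\tau,\qquad\tau>0.$$

The conditional law $\nu_\tau$ of $\xi$, given the observations up to time $\tau$, has density proportional to

$$\exp\big(-V(\omega)-\tau|\omega-Y_\tau|^2/2\big).$$

This is a form of Eldan's stochastic localization [15]. Let $b_\tau$ and $v_\tau$ be the mean and variance of $p$ under $\nu_\tau$. Our substitute is the average of $1/(b_\tau-z)$ over the noise. It is accurate when $v_\tau$ is small relative to $|b_\tau-z|^2$.

**Proposition 2.4.** *Let $\nu$ be 1-strongly log-concave and satisfy A 2.2. For $0<\beta<1$ there is a time $1\le\tau\le\kappa(2d/\beta)^{C\log(2d)}$ such that*

$$\Pr(v_\tau>\beta b_\tau^2)\le\beta\qquad\forall p\in\Pi_d.$$

For Gaussian measures, a result of this type is the local hyperconcentration theorem of [16]. We borrow from there the plan of improving a weak estimate over $O(\log d)$ scales.

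## 3 Description of the algorithm

The algorithm of [1] adds one realization at a time. It assumes that a violated constraint can be detected by a single atom of mass greater than $\delta$. In high dimension such atoms need not exist. Take standard Gaussian moments with $k\ge4$, and for $u\in\mathbb R^\ell$ put

$$q(\omega)=1+u\cdot\omega+\tfrac12\langle uu^T-I,\omega\omega^T-I\rangle.$$

Then $q(u)=\int q^2dP=1+(|u|^4+\ell)/2$. Hence $P(\{u\})\le2/(\ell+2)$ for every $P\in\mathcal P_k$.

Theorem 2.2 allows the discretization to be chosen once instead. Assume A 2.1 and A 2.2, with $\deg_\omega f\le d$ and $\sum_i\deg_\omega g_i\le d$.

**Step 0:** Let $\epsilon$ and $k$ satisfy (2.3), with $\delta'=\delta-2B\epsilon>0$.

**Step 1:** Select any discrete measure $Q\in\mathcal P_k$. By Tchakaloff's theorem [17], there is one with at most $\binom{\ell+k}{k}$ atoms.

**Step 2:** Solve, to global optimality, the problem obtained from (P) by replacing $\mathcal P_k$ with $\{Q\}$ and $\delta$ with $\delta'$.

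Let $\Gamma(\delta)$ be the optimal value of (P), and let $\Gamma_Q(\delta)$ be the value when $\mathcal P_k$ is replaced by $\{Q\}$.

**Corollary 3.1.** *Under these assumptions, every feasible point in Step 2 is feasible for (P), and*

$$\Gamma(\delta)\le\Gamma_Q(\delta')\le\Gamma(\delta').$$

*Proof.* By Theorem 2.2, any $P\in\mathcal P_k$ differs from $Q$ by at most $2B\epsilon$ on each event in (P). This gives feasibility and the first inequality. The second holds because $Q\in\mathcal P_k$. $\square$

The same $Q$ serves for all decisions and all models of degree $d$. For fixed $k$, its size is polynomial in $\ell$. Step 2 remains a non-convex problem, and we make no claim about the running time.

## 4 A pooling problem with uncertain yields

Consider a pooling network in which each route passes through at most $s$ processing units. Feed costs $c_a$, product prices $r_j$ and unit yields $y_e$ are uncertain, and together form $\omega$. The set $X$ contains the deterministic, bilinear pooling constraints. If $x_R$ is the feed sent along route $R$, from source $a(R)$ to product $j(R)$, the loss is

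$$f(x,\omega)=\sum_Rx_R\Big(c_{a(R)}-r_{j(R)}\prod_{e\in R}y_e\Big).$$

It has degree at most $s+1$ in $\omega$, and only the first constraint of (P) is present.

Suppose that the moments are those of a normal law with covariance $\Sigma\succ0$, conditioned on a convex set with non-empty interior. This set may be a box of very small probability. After a linear change of variables, A 2.1 holds with $B=1$. Put

$$G^2=\sup_{x\in X}\int\nabla_\omega f^T\,\Sigma\,\nabla_\omega f\;dP_0.$$

Apply (2.2) to two measures $P,Q\in\mathcal P_k$ and restrict the integral to $[\gamma,\gamma+\eta]$. This gives $P(f>\gamma+\eta)\le Q(f>\gamma)+2\Delta/\eta$. Thus, for $k\ge4(s+1)$ and $0<\epsilon<\delta$,

$$\Gamma_Q(\delta)\le\Gamma(\delta)\le\Gamma_Q(\delta-\epsilon)+\frac{CG}{\epsilon}\sqrt{\frac{(s+1)\log k}{k}}.$$

The number of feeds, pools and products affects the error only through the sensitivity $G$.

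## Appendix

We first prove Theorem 2.3, then Proposition 2.4, and finally Theorems 2.1 and 2.2.

### Polynomial approximation

Until further notice, $V\in C^2$ and $I\preceq\nabla^2V\preceq KI$ for some finite $K$. The adjoint of $\nabla$ in $L^2(\nu)$ is $\nabla^*U=-\operatorname{div}U+\nabla V\cdot U$. For a polynomial vector field, or a smooth one of compact support, integration by parts gives Bochner's formula:

$$\|\nabla^*U\|^2=\int\sum_{a,b}\partial_aU_b\,\partial_bU_a\,d\nu+\int\langle\nabla^2V\,U,U\rangle\,d\nu.\tag{A.1}$$

On tensor fields, $\nabla$ creates a new first index and $\nabla^*$ contracts the first index. Write $\mathrm{Sym}^j$ for the symmetric $j$-tensors, $\mathsf S$ for symmetrization, and $H^1$ for the Sobolev space of $\nu$. Fix a penalty $M\ge1$. For a $\mathrm{Sym}^j$-valued field $\Phi$, put

$$T=\mathsf S+M(I-\mathsf S),\qquad\mathcal E(\Phi)=\langle T\nabla\Phi,\nabla\Phi\rangle_\nu.$$

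The map $T$ is symmetric and preserves $\mathbb R^\ell\otimes\mathrm{Sym}^j$.

**Lemma A.1.** *Let $j\ge0$, and let $w\in L^2(\nu;\mathrm{Sym}^j)$ have mean zero. There is a $\mathrm{Sym}^{j+1}$-valued field $u\in H^1$ such that:*

1. *$\langle w,\nabla^jF\rangle_\nu=\langle u,\nabla^{j+1}F\rangle_\nu$ for every $F$ as in Theorem 2.3;*
2. *$\mathcal E(u)+\|u\|^2\le\|w\|^2$;*
3. *if $w\in H^1$, then $\|w\|^4\le\mathcal E(w)\,(\|u\|^2+\|w\|^2/M)$.*

*Proof.* We first show that every smooth, compactly supported, $\mathrm{Sym}^j$-valued field $\Phi$ satisfies

$$\|\nabla^*T\nabla\Phi\|^2\ge\mathcal E(\mathsf S\nabla\Phi)+\|\mathsf S\nabla\Phi\|^2+M^2\|(I-\mathsf S)\nabla\Phi\|^2.\tag{A.2}$$

Apply (A.1) to $U=T\nabla\Phi$, with the last $j$ indices fixed, and sum over these indices. The term containing $\nabla^2V$ is at least $\|U\|^2$, which equals the last two terms of (A.2). The other term is the integral of $\langle\nabla U,\sigma\nabla U\rangle$, where $\sigma$ exchanges the first two indices.

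Fix a point and put $H=\nabla^2\Phi$, so that $\sigma H=H$. Let $S_1$ symmetrize the last $j+1$ indices, and let $S_2$ symmetrize all $j+2$. Decompose $H$ orthogonally as

$$H=H_0+H_1+H_2,\qquad H_0=S_2H,\quad H_1=(S_1-S_2)H,\quad H_2=(I-S_1)H.$$

Write $h_i=|H_i|^2$ and $c=1/(j+1)$. Separating the permutations that fix the first index from the others gives

$$(j+2)S_2=S_1+(j+1)S_1\sigma S_1.$$

Therefore $\langle H_1,\sigma H_1\rangle=-ch_1$. Since $\sigma$ fixes $H_1+H_2$,

$$h_1=\big\langle H_1+H_2,\tfrac12(H_1+\sigma H_1)\big\rangle\le\sqrt{h_1+h_2}\,\sqrt{(1-c)h_1/2}.$$

It follows that $h_2\ge(1+c)h_1$. Now $\nabla U=H_0+M(H_1+H_2)-(M-1)H_1$, so

$$\begin{aligned}\langle\nabla U,\sigma\nabla U\rangle&=h_0+M^2(h_1+h_2)-2M(M-1)h_1-c(M-1)^2h_1\\&\ge h_0+\big(2M+c(2M-1)\big)h_1\ \ge\ h_0+Mh_1.\end{aligned}$$

Since $\nabla\mathsf S\nabla\Phi=H_0+H_1$, the last expression is the integrand of $\mathcal E(\mathsf S\nabla\Phi)$. This proves (A.2).

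By the Poincaré inequality [12] and the Riesz representation theorem, there is a $\mathrm{Sym}^j$-valued $\Phi\in H^1$ with

$$\langle T\nabla\Phi,\nabla\psi\rangle_\nu=\langle w,\psi\rangle_\nu\tag{A.3}$$

for all $\mathrm{Sym}^j$-valued $\psi\in H^1$. In particular $\nabla^*T\nabla\Phi=w$ as distributions.

We check that (A.2) applies to this $\Phi$. Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. Since $\nabla V$ grows at most linearly, $|\nabla V||\nabla\chi_R|$ is bounded uniformly in $R\ge1$. Hence $\nabla^*T\nabla(\chi_R\Phi)-\chi_Rw$ is bounded by a fixed multiple of $(|\Phi|+|\nabla\Phi|)1_{\{|\omega|\ge R\}}$, and tends to zero in $L^2(\nu)$. Next mollify $\chi_R\Phi$. The operator $\operatorname{div}T\nabla$ commutes with mollification, and $\nabla V$ is locally bounded.

We obtain $\Phi_n\in C_c^\infty$ with $\Phi_n\to\Phi$ in $H^1$ and $\nabla^*T\nabla\Phi_n\to w$ in $L^2(\nu)$. Applied to differences, (A.2) shows that $\mathsf S\nabla\Phi_n$ converges in $H^1$. So (A.2) holds for $\Phi$.

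Put $u=\mathsf S\nabla\Phi$. Part 1 is (A.3) with $\psi=\nabla^jF$, and part 2 follows from (A.2). For part 3, take $\psi=w$ to get $\|w\|^4\le\mathcal E(w)\mathcal E(\Phi)$. By (A.2),

$$\mathcal E(\Phi)=\|u\|^2+M\|(I-\mathsf S)\nabla\Phi\|^2\le\|u\|^2+\|w\|^2/M.\qquad\square$$

*Proof of Theorem 2.3.* Let $u_0$ be $F$ minus its projection on $\Pi_{m-1}$. Apply Lemma A.1 repeatedly to obtain $u_1,\dots,u_m$. This is possible because, for $j<m$ and $q\in\Pi_j$, part 1 gives

$$\langle u_j,\nabla^jq\rangle_\nu=\langle u_0,q\rangle_\nu=0.$$

As $\nabla^jq$ is an arbitrary constant symmetric tensor, $u_j$ has mean zero.

Put $a_j=\|u_j\|^2$. Parts 1 and 2 give

$$a_0^2=\langle u_0,F\rangle_\nu^2\le a_j\|\nabla^jF\|^2,\qquad a_j\le a_{j-1}\qquad(1\le j\le m).\tag{A.4}$$

Parts 2 and 3 give

$$a_j^2\le(a_{j-1}-a_j)(a_{j+1}+a_j/M)\qquad(1\le j<m).$$

The number $a_0$ does not depend on $M$. Let $M\to\infty$ along a sequence on which all the $a_j$ converge, and keep the same notation for the limits. These satisfy (A.4) and $a_j^2\le(a_{j-1}-a_j)a_{j+1}$.

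We claim that $(m-j+1)a_j\le a_{j-1}$. This holds for $j=m$. If it holds for $j+1$, then $(m-j)a_j^2\le(a_{j-1}-a_j)a_j$, which gives it for $j$. Consequently $a_j\le a_0(m-j)!/m!$, and (A.4) yields (2.4).

Finally, let $\nu$ be any 1-strongly log-concave measure. Let $\xi\sim\nu$, and let $Z$ be an independent standard normal vector. The potential of $\xi_t=\sqrt{1-t}\,\xi+\sqrt t\,Z$ is smooth, with Hessian

$$t^{-1}I-(1-t)t^{-2}\operatorname{Cov}(\xi\mid\xi_t).$$

The conditional law is $t^{-1}$-strongly log-concave, so its covariance is at most $tI$ by [12]. The Hessian therefore lies between $I$ and $t^{-1}I$, and (2.4) holds for $\xi_t$. As $t\to0$, expectations of continuous functions of polynomial growth converge. The Gram matrix of $\Pi_{m-1}$ under $\nu$ is invertible, so both sides of (2.4) converge. $\square$

We now drop the standing assumption on $V$. For a probability measure $\pi$ and $\lambda>0$, write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm and define

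$$\|F\|_{\pi,\lambda}^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\|\nabla^jF\|_\pi^2.$$

**Lemma A.2.** *Let $\pi$ be $\tau$-strongly log-concave, and let $F$ be as in Theorem 2.3. Then*

$$\min_{q\in\Pi_{m-1}}\|F-q\|_\pi^2\le(1+\lambda\tau)^{-m}\|F\|_{\pi,\lambda}^2.\tag{A.5}$$

*If the potential of $\pi$ is also $C^2$ with Hessian at most $KI$, then*

$$\|q\|_{\pi,\lambda}^2\le(1+\lambda K)^m\|q\|_\pi^2\qquad\forall q\in\Pi_m.\tag{A.6}$$

*Proof.* Rescale (2.4) and sum over $0\le j\le m$ with the binomial theorem. This gives (A.5).

For (A.6) we may assume $\deg q=m$. Put $A_j=\|\nabla^jq\|_\pi^2$. Integration by parts, Cauchy–Schwarz and (A.1) give

$$A_{j+1}^2\le A_j\|\nabla^*\nabla^{j+1}q\|_\pi^2\le A_j(A_{j+2}+KA_{j+1}).$$

Since $A_{m+1}=0$, downward induction gives $A_{j+1}/A_j\le K(m-j)$. Thus $A_j\le K^jA_0\,m!/(m-j)!$, and summation proves (A.6). $\square$

### Local concentration

We use two inequalities of Carbery and Wright [18, Theorems 7 and 8]. There is $C_0\ge1$ such that, for every log-concave probability measure $\pi$, every $n\ge1$ and every $q\in\Pi_n$,

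$$\|q\|_{L^s(\pi)}\le(C_0s)^n\|q\|_\pi\quad(s\ge2),\qquad\pi(|q|<\alpha\|q\|_\pi)\le C_0n\alpha^{1/n}\quad(\alpha>0).\tag{A.7}$$

*Proof of Proposition 2.4.* Choose $n$ with $2d\le2^n<4d$, and put

$$R=11C_0d^2/\beta,\qquad M=3R^{14},\qquad\tau_i=\kappa M^i,\qquad\pi_i=\nu_{\tau_i},\qquad N_i=\|p\|_{\pi_i,M/\tau_i}.$$

The potential of $\pi_i$ has Hessian between $\tau_iI$ and $2\tau_iI$. We show that, outside a few exceptional events,

$$N_i\le R^{6\cdot2^{n-i}}|p(\xi)|\qquad(0\le i\le n+1).\tag{A.8}$$

By (A.6), $N_0\le R^{8d}\|p\|_{\pi_0}$. By (A.7), $\|p\|_{\pi_0}\le R^d|p(\xi)|$ except with probability $C_0d/R$. This gives the case $i=0$.

Let $i\le n$ and $j=2^{n-i}$. Expand $p=\sum_lp_l$, where $p_l\in\Pi_l$ is orthogonal to $\Pi_{l-1}$ in $L^2(\pi_i)$. Put $q=\sum_{l\le j}p_l$, and write $\|\cdot\|_*$ for $\|\cdot\|_{\pi_i,1/\tau_i}$. By (A.5), $\|p_l\|_{\pi_i}\le M^{-l/2}N_i$. Hence (A.6) gives

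$$\|q\|_*\le3^{j/2}\|q\|_{\pi_i},\qquad\|p-q\|_*\le\sum_{l>j}R^{-7l}N_i\le R^{-7j}N_i.$$

Given the observations up to time $\tau_i$, each of the following fails with probability at most $C_0d/R$:

$$|p(\xi)-q(\xi)|\le R\|p-q\|_*,\qquad\|q\|_{\pi_i}\le R^j|q(\xi)|,\qquad N_{i+1}\le R\|p\|_*.$$

The first uses Markov's inequality. The second uses (A.7) with degree $\min(j,d)$. The third uses Markov's inequality and the fact that $N_{i+1}^2$ has conditional mean $\|p\|_*^2$.

Suppose that all three hold, and that (A.8) holds for $i$. Then $\|p-q\|_*\le|p(\xi)|/R$, so $|q(\xi)|\le2|p(\xi)|$. Therefore

$$N_{i+1}\le R\,(2\cdot3^{j/2}R^j+1)\,|p(\xi)|\le R^{3j}|p(\xi)|,$$

which is (A.8) for $i+1$.

Take $\tau=\tau_{n+1}$, which is of the stated size. By (A.5) and (A.8),

$$\sqrt{v_\tau}\le M^{-1/2}N_{n+1}\le R^{-4}|p(\xi)|.$$

Also $|p(\xi)-b_\tau|\le R\sqrt{v_\tau}$, except with probability $R^{-2}$. Together these give $|p(\xi)|\le2|b_\tau|$ and $v_\tau\le4R^{-8}b_\tau^2\le\beta b_\tau^2$. The exceptional events have total probability at most $(3n+5)C_0d/R\le\beta$. $\square$

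### From approximation to probabilities

Assume A 2.1. Fix $p\in\Pi_d$ and $k\ge4d$, and put $m=\lfloor k/2\rfloor-2d$. For $z\in\mathbb C$ define

$$\rho(z)=\inf_{q\in\Pi_m}\|1-(p-z)q\|^2,$$

where $q$ may have complex coefficients. For random variables, $\|\cdot\|$ denotes the root mean square.

**Lemma A.3.** *There is $C_1\ge1$ with the following property. Suppose that $\|p\|=1$, $\tau\ge1$, $m\ge3$ and $m\ge C_1d\tau\log m$. Then for every bounded complex function $\varphi=\varphi(Y_\tau)$,*

$$\sqrt{\rho(z)}\le\|1-(p(\xi)-z)\varphi\|+m^{-d}\big(\|\varphi\|+\|1+z\varphi\|\big).$$

*Proof.* Put $F(\omega)=\mathbb E\,\varphi(\omega+Z/\sqrt\tau)$, with $Z$ standard normal. All derivatives of $F$ are bounded. Parseval's identity for the Hermite expansion in $Z$ gives

$$\sum_j\frac{|\nabla^jF(\omega)|^2}{\tau^jj!}=\mathbb E\,|\varphi(\omega+Z/\sqrt\tau)|^2.$$

Thus $\|F\|_{\nu,1/\tau}=\|\varphi\|$. By (A.5), applied to real and imaginary parts, $F$ has an orthogonal expansion $\sum_iF_i$ in $L^2(\nu)$ with $F_i\in\Pi_i$ and

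$$\|F_i\|\le(1+1/\tau)^{-i/2}\|\varphi\|\le e^{-i/(4\tau)}\|\varphi\|.$$

For $i>m$ we have $i/\log i\ge m/\log m$, so $\|F_i\|\le i^{-C_1d/4}\|\varphi\|$. By Hölder's inequality and (A.7),

$$\|pF_i\|\le\|p\|_{L^{4i}(\nu)}\,\|F_i\|^{1-1/i}\,\|F_i\|_{L^4(\nu)}^{1/i}\le(16C_0^2i)^d\|F_i\|.$$

Let $q=\sum_{i\le m}F_i$. For $C_1$ large enough, summation shows that $\|F-q\|$ and $\|p(F-q)\|$ are both at most $m^{-d}\|\varphi\|$. The same construction applied to $1+z\varphi$ leaves the remainder $z(F-q)$. Hence $\|z(F-q)\|\le m^{-d}\|1+z\varphi\|$. Finally,

$$1-(p-z)q=[1-(p-z)F]+p(F-q)-z(F-q).$$

The bracket, evaluated at $\xi$, is the conditional mean of $1-(p(\xi)-z)\varphi$ given $\xi$. Jensen's inequality completes the proof. $\square$

The next definition treats measures and feasible points of the SDP together. Consider a complex Hilbert space that contains $\Pi_{m+d}$ with the inner product of $L^2(P_0)$. Let $A$ be a self-adjoint operator on it with $Aq=pq$ for all $q\in\Pi_m$. We call the spectral measure of $A$ at the vector $1$ *admissible*.

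For $P\in\mathcal P_k$, multiplication by $p$ on $L^2(P)$ shows that the law of $p$ is admissible. Let $\mu_0$ be its law under $P_0$.

Now let $(L_0,L_1)$ be feasible in (2.1). Let $\mathcal H_i$ be the complexification of $\Pi_{m+d}$ with the form $L_i(qq')$, modulo null vectors. The inequality

$$L_i(pqq')^2\le L_i(q^2)\,L_i(p^2q'^2)$$

shows that the form $L_i(pqq')$ defines a self-adjoint operator $A_i$ on $\mathcal H_i$. Embed $\Pi_{m+d}$ diagonally in $\mathcal H_0\oplus\mathcal H_1$. Then $A_0\oplus A_1$ gives an admissible measure $\mu$. Since $A_1\succeq\gamma I$,

$$L_1(1)\le\mu([\gamma,\infty)).\tag{A.9}$$

The following lemma combines the variational estimate behind Weyl's circles [11] with Pleijel's inversion formula [19].

**Lemma A.4.** *Let $\mu$ be admissible, let $J$ be $(\gamma,\infty)$ or $[\gamma,\infty)$, and let $\eta>0$. Then*

$$|\mu(J)-\mu_0(J)|\le B\int_\eta^\infty\rho(\gamma+iy)\frac{dy}y+2B\rho(\gamma+i\eta)+\int\frac{\eta^2\,d\mu_0(t)}{(t-\gamma)^2+\eta^2}.$$

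*Proof.* Let $z=\gamma+iy$ with $y>0$. Take $q\in\Pi_m$, and put $e=1-(p-z)q$ and $\mathcal R=(A-z)^{-1}$. Then $\mathcal R1=q+\mathcal Re$ and $\mathcal R^*1=\bar q+\mathcal R^*\bar e$. Consequently

$$\int\frac{d\mu(t)}{t-z}=\langle\mathcal R1,1\rangle=\langle q,1\rangle+\langle e,\bar q\rangle+\langle\mathcal Re,\bar e\rangle.$$

The first two terms do not depend on $\mu$. The third has modulus at most $B\|e\|^2/y$. Therefore

$$\Big|\int\frac{d(\mu-\mu_0)(t)}{t-z}\Big|\le\frac{2B\rho(z)}y.\tag{A.10}$$

Translate so that $\gamma=0$, and put

$$s(t)=\frac2\pi\Big(\int_\eta^\infty\frac{t\,dy}{t^2+y^2}+\frac{\eta t}{t^2+\eta^2}\Big),\qquad\psi(t)=\frac{\eta^2}{t^2+\eta^2}.$$

We claim that $|2\cdot1_J-1-s|\le\psi$. With $|t|=\eta\cot\theta$ and $0<\theta\le\pi/2$, this reads

$$\tfrac2\pi(\theta-\sin\theta\cos\theta)\le\sin^2\theta.$$

The right side minus the left vanishes at $0$ and $\pi/2$. Its derivative, $2\sin\theta(\cos\theta-\frac2\pi\sin\theta)$, is first positive and then negative. This proves the claim. Hence

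$$2|\mu(J)-\mu_0(J)|\le\Big|\int s\,d(\mu-\mu_0)\Big|+\Big|\int\psi\,d(\mu-\mu_0)\Big|+2\int\psi\,d\mu_0.$$

Bound the first term by the real part of (A.10), and the second by its imaginary part. $\square$

*Proof of Theorem 2.1.* We show that $\int|\mu((\gamma,\infty))-\mu_0((\gamma,\infty))|\,d\gamma\le\Delta$ for every admissible $\mu$. This includes (2.2). The bound on $U_k$ then follows from (A.9), by restricting the integral to $[\gamma,\gamma+\eta)$.

Constant $p$ is trivial. Otherwise normalize so that $\int p\,d\nu=0$ and $\|p\|=1$. The Poincaré inequality gives $\|\nabla p\|\ge1$. Every admissible measure has second moment $\int p^2dP_0\le B$, so the integral is at most $2\sqrt B$. This settles the case in which $k$ is at most a constant multiple of $d\log k$.

In the remaining case, $m\ge\max(3,k/4)$ and $\tau=m/(C_1d\log m)\ge1$. Apply Lemma A.3 with $\varphi=1/(b_\tau-z)$ to obtain

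$$\rho(z)\le3\,\mathbb E\,\frac{v_\tau+m^{-2d}(1+b_\tau^2)}{|b_\tau-z|^2}.$$

The Poincaré inequality for $\nu_\tau$ gives $\mathbb Ev_\tau\le\|\nabla p\|^2/\tau$. Also $\mathbb Eb_\tau^2\le1$ and $m^{-2d}\le1/\tau$. With $D=9\|\nabla p\|^2/\tau$, it follows that

$$\int_{\mathbb R}\rho(\gamma+iy)\,d\gamma\le\pi D/y.$$

Integrating Lemma A.4 over $\gamma$ gives the bound $3\pi BD/\eta+\pi\eta$. Take $\eta=\sqrt{BD}$. $\square$

*Proof of Theorem 2.2.* We first show that $|\mu(J)-\mu_0(J)|\le B\epsilon$ for every $p\in\Pi_d$, every admissible $\mu$, and $J$ as in Lemma A.4. We may assume that $p$ is not constant, that $\gamma=0$, and that $\|p\|=1$. Put

$$\alpha=\Big(\frac\epsilon{8C_0d}\Big)^d,\qquad\eta=\frac{\alpha\epsilon}8,\qquad\beta=\frac\epsilon{24(1+\log(1/\eta))}.$$

By (A.7), the last term in Lemma A.4 is at most $B(\epsilon/8+\eta^2/\alpha^2)\le B\epsilon/4$.

Choose $\tau$ from Proposition 2.4. Both $1/\beta$ and $\eta^{-1/d}$ are bounded by a fixed power of $2d/\epsilon$. So, if the constant in (2.3) is large enough, Lemma A.3 applies and $2m^{-d}/\eta\le\sqrt\beta$. For $y\ge\eta$ take

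$$\varphi=\frac{1_{\{v_\tau\le\beta b_\tau^2\}}}{b_\tau-iy}.$$

Then $\|1-(p(\xi)-iy)\varphi\|^2\le2\beta$, while $|\varphi|\le1/\eta$ and $|1+iy\varphi|\le1$. Lemma A.3 gives $\rho(iy)\le6\beta$. The choice $q=-1/(iy)$ also gives $\rho(iy)\le y^{-2}$. Splitting the integral in Lemma A.4 at $y=1/\eta$, we obtain

$$|\mu(J)-\mu_0(J)|\le B\big(12\beta\log(1/\eta)+\eta^2/2+12\beta+\epsilon/4\big)\le B\epsilon.$$

Together with (A.9), this proves the bound on $U_k$.

For the event $E$ we may assume that no $p_i$ is constant. Put $p_S=\prod_{i\in S}p_i\in\Pi_d$ and $\mathcal Z=\{p_1\cdots p_r=0\}$. The function

$$\prod_i\frac{1-\operatorname{sgn}p_i}2=2^{-r}\sum_{S\subseteq\{1,\dots,r\}}(-1)^{|S|}\operatorname{sgn}p_S$$

equals $1_E$ outside $\mathcal Z$, and differs from it by at most $1$ on $\mathcal Z$. By the first part, the expectations of each $\operatorname{sgn}p_S$ under $P$ and $P_0$ differ by at most $2B\epsilon$. Since $P_0(\mathcal Z)=0$, the first part also gives $P(\mathcal Z)\le2B\epsilon$. Hence $|P(E)-P_0(E)|\le4B\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ changes only the constant in (2.3). $\square$
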